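# A Short Convergence Proof for a Regularized Inexact Smoothing Newton Method for the Circular Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chi, Tao, Zhu and Duan proved that, for a continuously differentiable monotone mapping, their regularized inexact smoothing Newton method drives the residual of the circular cone complementarity problem to zero, so that every accumulation point gives a solution. We give a short, self-contained proof of this theorem. The main step, coerciveness of the regularized Fischer-Burmeister smoothing function, follows from one scalar identity and needs no analysis of spectral values. The theorem also holds with the Cartesian $P_0$-property in place of monotonicity. In addition, we give an elementary proof of quadratic convergence to an accumulation point at which all generalized Jacobians of the residual are nonsingular, provided that the derivative of the mapping is locally Lipschitz continuous.

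**Key words:** *circular cone complementarity problem, smoothing Newton method, Fischer-Burmeister function, coerciveness, global convergence, local quadratic convergence*

**Mathematics Subject Classification:** *90C33, 90C30, 65K05*

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable; this is assumed throughout. The circular cone complementarity problem (CCCP) asks for $x\in R^n$ with

$$x\in C,\quad F(x)\in C^*,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$

Here $C^*$ is the dual of the product $C$ of the circular cones

$$C_{\theta_i}^{n_i}=\{(x_0,x_1)\in R\times R^{n_i-1}:\|x_1\|\le x_0\tan\theta_i\},\qquad i=1,\dots,m,$$

where $\theta_i\in(0,\pi/2)$ and $n_1+\dots+n_m=n$. The angle $\pi/4$ gives the second-order cone (SOC) $K^{n_i}$.

Put $K=K^{n_1}\times\dots\times K^{n_m}$ and $T=T_1\oplus\dots\oplus T_m$, where $T_i=\tan\theta_i\oplus I_{n_i-1}$. Then $C=T^{-1}K$ and $C^*=TK$ [18]. Hence $T^{-1}x$ solves (1.1) exactly when

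$$x\in K,\quad G(x)\in K,\quad \langle x,G(x)\rangle=0,\qquad\text{where } G(x):=T^{-1}F(T^{-1}x). \tag{1.2}$$

Chi, Tao, Zhu and Duan [3] rewrote (1.2) as an equation $H(z)=0$ and solved it by an inexact smoothing Newton method in the framework of Qi, Sun and Zhou [13]. Their main theorem [3, Theorem 4.3] states that, for monotone $F$, the iterates satisfy $H(z^k)\to0$. Their Theorem 4.4 adds a quadratic rate under Lipschitz and nonsingularity assumptions.

The difficulty is to keep the iterates bounded as long as the residual stays away from zero. In [3] this is done by studying the spectral values of unbounded sequences. That argument adapts a lemma of Pan and Chen [11], uses an order property of the square root [6] and an eigenvalue inequality [15], and refers for its last case to the coerciveness proof of Huang and Ni [8]. Nonsingularity of the Jacobian rests on a matrix product inequality of Fukushima, Luo and Tseng [6]. The quadratic rate rests on the strong semismoothness theorem of Sun and Sun [16], which is proved through singular value decompositions.

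In related work, Tang et al. [17] proved coerciveness of another smoothing function for the SOC. Under the Cartesian $P_0$-property, Pan and Chen [12] analyzed Tikhonov regularization, and Hayashi [7] analyzed a different regularized smoothing Newton method by means of weak univalence.

In this paper we keep the algorithm of [3] and simplify its analysis in the following ways:

(i) coerciveness follows from the identity (3.5), obtained by expanding one squared norm;

(ii) nonsingularity of the Jacobian follows from the same expansion applied to a null vector, together with a short bound on the derivative of the square root;

(iii) the estimate behind the quadratic rate is proved directly, by writing two spectral values as norms of smooth mappings;

(iv) both convergence theorems are obtained with the Cartesian $P_0$-property in place of monotonicity.

The convergence proofs use only calculus and linear algebra. In particular, none of the auxiliary results quoted above is assumed.

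Section 2 collects the facts that we need about the square root. Section 3 treats nonsingularity and coerciveness and recalls the algorithm. Section 4 proves the convergence theorems, and Section 5 concludes. Numerical results for the algorithm can be found in [3].

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $A\oplus B$ is block diagonal, and $A\succeq B$ means that $A-B$ is positive semidefinite. Smooth means infinitely differentiable.

## 2 Preliminaries

Sections 2.1 and 2.2 concern a single cone $K^d$, and vectors are written there as $x=(x_0,x_1)\in R\times R^{d-1}$. From Section 2.3 on, $x_i\in R^{n_i}$ is the $i$th block of $x\in R^n$.

### 2.1 The Jordan algebra of the SOC

The Jordan product is $x\circ s=L_xs$, with unit $e=(1,0)$, where

$$L_x=\begin{pmatrix}x_0&x_1^T\\x_1&x_0I\end{pmatrix},\qquad
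L_x^2=\begin{pmatrix}\|x\|^2&2x_0x_1^T\\2x_0x_1&x_0^2I+x_1x_1^T\end{pmatrix}. \tag{2.1}$$

Every square $x^2=(\|x\|^2,2x_0x_1)$ lies in $K^d$, and $L_x$ is positive definite for $x\in\operatorname{int}K^d$. The square root in $K^d$ of $q\in K^d$ is given by $\sqrt0=0$ and, for $q\ne0$,

$$\sqrt q=\Big(t,\frac{q_1}{2t}\Big),\qquad t=\Big(\tfrac12\Big(q_0+\sqrt{q_0^2-\|q_1\|^2}\Big)\Big)^{1/2}.$$

It is continuous on $K^d$ and maps $\operatorname{int}K^d$ smoothly into itself.

For $y=(y^1,y^2,y^3)\in(R^d)^3$, define

$$W(y):=\sqrt{(y^1)^2+(y^2)^2+(y^3)^2}.$$

Let $D$ be the open set of those $y$ for which the sum under the root lies in $\operatorname{int}K^d$. Then $W$ is smooth on $D$.

Put $a=(y_0^1,y_0^2,y_0^3)\in R^3$, and let $Y$ be the matrix with columns $y_1^1,y_1^2,y_1^3$. For $w=W(y)$, the equation $w^2=\sum_j(y^j)^2$ reads

$$w_0^2+\|w_1\|^2=\|a\|^2+\|Y\|_F^2,\qquad w_0w_1=Ya. \tag{2.2}$$

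**Lemma 2.1.** (i) *$\|W(y)\|=\|y\|$ for all $y$.* (ii) *$\|W'(y)\|\le1$ for all $y\in D$.*

*Proof.* Part (i) is the first equation of (2.2). For (ii), (2.2) gives

$$(\|a\|^2-w_0^2)(\|a\|^2-\|w_1\|^2)=\|Ya\|^2-\|a\|^2\|Y\|_F^2\le0.$$

Since $\|w_1\|<w_0$, this forces $\|a\|\le w_0$. Using (2.2) again, we get

$$M:=YY^T-w_1w_1^T=Y\big(I-w_0^{-2}aa^T\big)Y^T\succeq0,\qquad \operatorname{tr}M=w_0^2-\|a\|^2.$$

By (2.1) and (2.2),

$$L_w^2-\sum_jL_{y^j}^2=0\oplus\big((\operatorname{tr}M)I-M\big)\succeq0. \tag{2.3}$$

Differentiating $w^2=\sum_j(y^j)^2$ gives $W'(y)=L_w^{-1}[\,L_{y^1}\ L_{y^2}\ L_{y^3}\,]$. Thus (2.3) says that $I\succeq W'(y)W'(y)^T$. □

**Remark.** For two squares, the matrix inequality in (2.3) goes back to [6]. Lipschitz properties of the Fischer-Burmeister function are proved in [9, 16].

### 2.2 A semismoothness estimate

This subsection is used only for the quadratic rate in Theorem 4.2.

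**Lemma 2.2.** *For every $y^*\in(R^d)^3$, as $y\to y^*$ with $y\in D$,*

$$W(y)-W(y^*)-W'(y)(y-y^*)=O(\|y-y^*\|^2).$$

*Proof.* Write $h=y-y^*$ and $E[f]=f(y)-f(y^*)-f'(y)h$. If $f$ is smooth near $y^*$, then $E[f]=O(\|h\|^2)$. This settles the case $y^*\in D$. If $y^*=0$, positive homogeneity gives $W'(y)y=W(y)$, so $E[W]=0$.

In the remaining case, $w^*=W(y^*)$ satisfies $w_0^*=\|w_1^*\|>0$. By (2.2), $Ya\ne0$ near $y^*$, so

$$\omega=\frac{Ya}{\|Ya\|},\qquad c_\pm=\tfrac12(1,\pm\omega),\qquad g_\pm=Y\pm\omega a^T$$

are smooth functions of $y$ there. Moreover, (2.2) gives $w_1=\|w_1\|\omega$ and

$$\|g_\pm\|_F^2=\|Y\|_F^2+\|a\|^2\pm2\|Ya\|=(w_0\pm\|w_1\|)^2. \tag{2.4}$$

Hence $W=\|g_+\|_F\,c_++\|g_-\|_F\,c_-$. The first term is smooth near $y^*$, because $g_+(y^*)\ne0$.

Put $f=\|g_-\|_F$. Since $g_-(y^*)=0$, we have $f(y)=O(\|h\|)$. For $y\in D$ we have $f(y)>0$, and so, with the Frobenius inner product,

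$$E[f]=\Big\langle\frac{g_-(y)}{f(y)},E[g_-]\Big\rangle=O(\|h\|^2).$$

Therefore $E[fc_-]=E[f]\,c_-(y)-f(y)\,c_-'(y)h=O(\|h\|^2)$. □

**Remark.** The statement of Lemma 2.2 is due to Sun and Sun [16]. The proof above replaces their singular value argument by (2.4), which is an equality version of an estimate of Chen and Tseng [1].

Clarke's generalized Jacobian $\partial H(z^*)$ of a mapping $H$ is the convex hull of the limits of $H'(z)$ as $z\to z^*$ through points of differentiability [4]. We use only that it contains these limits.

### 2.3 The Cartesian $P_0$-property

**Definition 2.3.** A mapping $f:R^n\to R^n$ is *monotone* if $\langle x-\xi,f(x)-f(\xi)\rangle\ge0$ for all $x,\xi$. It has the *Cartesian $P_0$-property* if, whenever $x\ne\xi$, some block $i$ satisfies

$$x_i\ne\xi_i,\qquad \langle x_i-\xi_i,f_i(x)-f_i(\xi)\rangle\ge0.$$

The first property implies the second. Each passes from $F$ to $G$, because $T$ is diagonal and invertible.

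If $G$ has the Cartesian $P_0$-property, then for every $x$ and every $h\ne0$ some block $i$ satisfies

$$h_i\ne0,\qquad \langle h_i,(G'(x)h)_i\rangle\ge0. \tag{2.5}$$

To see this, apply the definition to $x+h/k$ and $x$, choose an index that occurs for infinitely many $k$, multiply by $k^2$, and pass to the limit.

## 3 Regularized Inexact Smoothing Newton Method

For $z=(\mu,x,s)\in R\times R^n\times R^n$, put

$$u=x+\mu s,\qquad v=\mu x+s,\qquad y_i(z)=(u_i,v_i,\sqrt2\,\mu e_i),$$

where $e_i$ is the unit of the $i$th block. The regularized Fischer-Burmeister smoothing function $\phi$ of [2, 3] has the blocks

$$\phi_i(z)=u_i+v_i-\sqrt{u_i^2+v_i^2+2\mu^2e_i}=u_i+v_i-W(y_i(z)). \tag{3.1}$$

The residual and the merit function of [3] are

$$H(z)=\begin{pmatrix}\mu\\G(x)+\mu x-s\\\phi(z)\end{pmatrix},\qquad \Psi(z)=\|H(z)\|^2. \tag{3.2}$$

The mapping $H$ is continuous. It is continuously differentiable where $\mu>0$, since $y_i(z)\in D$ there.

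It is known [6] that $\phi(0,x,s)=0$ if and only if $x,s\in K$ and $\langle x,s\rangle=0$. Thus every zero $(0,x,s)$ of $H$ gives a solution $T^{-1}x$ of (1.1). This fact serves only to interpret the zeros of $H$.

The next two theorems both rest on the expansion

$$\langle x+\mu s,\mu x+s\rangle=\mu\|(x,s)\|^2+(1+\mu^2)\langle x,s\rangle, \tag{3.3}$$

which holds for vectors of any dimension.

**Theorem 3.1.** *If $F$ has the Cartesian $P_0$-property and $\mu>0$, then $H'(z)$ is nonsingular.*

*Proof.* Let $H'(z)(\Delta\mu,\Delta x,\Delta s)=0$. The first two rows give $\Delta\mu=0$ and $\Delta s=G'(x)\Delta x+\mu\Delta x$, so it suffices to show that $\Delta x=0$.

Put $\Delta u=\Delta x+\mu\Delta s$ and $\Delta v=\mu\Delta x+\Delta s$. The last row reads

$$\Delta u_i+\Delta v_i=W'(y_i(z))(\Delta u_i,\Delta v_i,0),\qquad i=1,\dots,m.$$

By Lemma 2.1(ii), $\|\Delta u_i+\Delta v_i\|^2\le\|\Delta u_i\|^2+\|\Delta v_i\|^2$, that is, $\langle\Delta u_i,\Delta v_i\rangle\le0$. By (3.3),

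$$\mu\|(\Delta x_i,\Delta s_i)\|^2+(1+\mu^2)\langle\Delta x_i,\Delta s_i\rangle\le0\quad\text{for all } i. \tag{3.4}$$

If $\Delta x\ne0$, then (2.5) gives a block with $\Delta x_i\ne0$ and $\langle\Delta x_i,\Delta s_i\rangle\ge0$. This contradicts (3.4). □

We now turn to coerciveness, where the main simplification occurs.

**Theorem 3.2.** *For every $z=(\mu,x,s)$,*

$$\mu\|(x,s)\|^2+(1+\mu^2)\langle x,s\rangle=m\mu^2+(1+\mu)\langle\phi(z),x+s\rangle-\tfrac12\|\phi(z)\|^2. \tag{3.5}$$

*Consequently, for any $0<\eta\le\tau$ and $c\ge0$, the points $z$ with*

$$\eta\le\mu\le\tau,\qquad \|\phi(z)\|\le c,\qquad \langle x,s\rangle\ge-c\,(1+\|(x,s)\|) \tag{3.6}$$

*form a bounded set.*

*Proof.* By (3.1) and Lemma 2.1(i), summed over the blocks,

$$\|u+v-\phi(z)\|^2=\|u\|^2+\|v\|^2+2m\mu^2.$$

Expanding the left side gives $\langle u,v\rangle=m\mu^2+\langle\phi(z),u+v\rangle-\frac12\|\phi(z)\|^2$, which is (3.5) by (3.3). Under (3.6), the number $t=\|(x,s)\|$ therefore satisfies

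$$\eta t^2\le m\tau^2+\sqrt2\,(1+\tau)ct+(1+\tau^2)c(1+t).$$

The left side is quadratic in $t$ and the right side is affine, so $t$ is bounded. □

**Remark.** Theorem 3.2 contains the coerciveness theorem [3, Theorem 3.4]. The hypothesis there is that $\langle x^k-a^k,s^k-b^k\rangle$ is bounded below for some bounded sequence $(a^k,b^k)$, and this implies the last condition of (3.6) for some $c$.

Squaring the Fischer-Burmeister equation is a familiar device; see [3, (3.18)] and, in the scalar case, [10, Appendix D]. In [3] the squared equation is used to show that certain normalized limits are orthogonal, and a separate argument must then exclude this. The observation here is that its first coordinate, combined with (3.3), already bounds $(x,s)$.

**Theorem 3.3.** *Suppose that $F$ is monotone or, more generally, has the Cartesian $P_0$-property. For any $0<\eta\le\tau$ and $c\ge0$, the set*

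$$\mathcal L=\{z:\ \eta\le\mu\le\tau,\ \|H(z)\|\le c\}$$

*is compact.*

*Proof.* The set is closed. On it, $\|\phi(z)\|\le c$ and $s=G(x)+\mu x-g$ with $\|g\|\le c$. If $F$ is monotone, then $\langle x,G(x)\rangle\ge\langle x,G(0)\rangle$, so

$$\langle x,s\rangle\ge-(\|G(0)\|+c)\|x\|,$$

and Theorem 3.2 shows that $\mathcal L$ is bounded. This case is all that the theorems of [3] require.

For the Cartesian $P_0$-property we add a standard truncation argument, as used by Facchinei and Kanzow [5]. Suppose that $\{z^k\}\subset\mathcal L$ is unbounded. Then $\{x^k\}$ is unbounded, by the formula for $s$. After passing to a subsequence, $\|x_i^k\|\to\infty$ for $i$ in a nonempty set $J$, while the other blocks stay bounded.

Let $\xi^k$ be $x^k$ with the blocks in $J$ replaced by zero, so that $\{\xi^k\}$ is bounded. Apply Definition 2.3 to $x^k$ and $\xi^k$. Along a further subsequence, one fixed $i\in J$ satisfies $\langle x_i^k,G_i(x^k)-G_i(\xi^k)\rangle\ge0$. Hence

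$$\langle x_i^k,s_i^k\rangle\ge-(\|G(\xi^k)\|+c)\|x_i^k\|.$$

Since $\{G(\xi^k)\}$ is bounded, Theorem 3.2 for the single cone $K^{n_i}$ shows that $\{x_i^k\}$ is bounded. This contradicts $i\in J$. □

We next recall the method of [3].

**Algorithm 3.1.**

**Step 0.** Take $\delta,\gamma,\varepsilon\in(0,1)$, $\sigma\in(0,1/2)$ and $\mu_0>0$ with $\rho:=1-(\gamma+\varepsilon)\mu_0>0$. Take any $z^0=(\mu_0,x^0,s^0)$, and put $\bar z=(\mu_0,0,0)$ and $k=0$.

**Step 1.** Stop if $H(z^k)=0$. Otherwise put $\beta_k=\gamma\min\{1,\Psi(z^k)\}$.

**Step 2.** Find $\Delta z^k$ with

$$H(z^k)+H'(z^k)\Delta z^k=\beta_k\bar z+\mathbf r^k, \tag{3.7}$$

where $\mathbf r^k=(0,0,r^k)$ is any vector with $\|\mathbf r^k\|\le\varepsilon\mu_0\min\{1,\Psi(z^k)\}$.

**Step 3.** Let $\lambda_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$\Psi(z^k+\alpha\Delta z^k)\le(1-2\sigma\rho\alpha)\Psi(z^k). \tag{3.8}$$

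**Step 4.** Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

In [3] it is also required that $\gamma\Psi(z^0)<1$. We do not need this restriction.

**Theorem 3.4.** *If $F$ has the Cartesian $P_0$-property, then Algorithm 3.1 generates an infinite sequence $z^k=(\mu_k,x^k,s^k)$ with $\mu_k>0$.*

*Proof.* Assume that $\mu_k>0$. Then $\Psi(z^k)>0$ and $\beta_k>0$, and (3.7) is solvable by Theorem 3.1. By the first row of (3.7), for $\alpha\in[0,1]$ the first coordinate of $z^k+\alpha\Delta z^k$ is

$$(1-\alpha)\mu_k+\alpha\beta_k\mu_0>0. \tag{3.9}$$

Since $\min\{1,\Psi\}\le\|H\|$, equation (3.7) also gives

$$\Psi'(z^k)\Delta z^k=-2\Psi(z^k)+2\langle H(z^k),\beta_k\bar z+\mathbf r^k\rangle\le-2\rho\Psi(z^k). \tag{3.10}$$

As $\sigma<1$, (3.8) holds for all small $\alpha>0$. Thus $\lambda_k$ exists, and $\mu_{k+1}>0$ by (3.9). □

## 4 Convergence Analysis

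We can now prove the main theorem. Its monotone case is [3, Theorem 4.3].

**Theorem 4.1.** *Let $F$ be continuously differentiable, and suppose that it is monotone or, more generally, has the Cartesian $P_0$-property. Then every sequence $\{z^k\}$ generated by Algorithm 3.1 satisfies $\|H(z^k)\|\to0$ and $\mu_k\to0$. Each of its accumulation points is a zero of $H$.*

*Proof.* By (3.8), $\Psi(z^k)$ decreases to a limit $\Psi^*$. Suppose that $\Psi^*>0$, and put $\eta=\gamma\mu_0\min\{1,\Psi^*\}$. Both $\mu_0$ and every $\beta_k\mu_0$ lie in $[\eta,\mu_0]$. By (3.9) and induction, all the segments $[z^k,z^k+\Delta z^k]$ lie in the slab $\eta\le\mu\le\mu_0$.

By Theorem 3.3 with $c=\|H(z^0)\|$, the iterates stay in a compact subset of this slab. On that set $H'(\cdot)^{-1}$ is continuous by Theorem 3.1, so $\{\Delta z^k\}$ is bounded by (3.7). Hence all the segments lie in one compact subset of the slab, on which $\Psi'$ is uniformly continuous.

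There is therefore an $\bar\alpha\in(0,1]$ such that, for all $k$ and all $\alpha\in[0,\bar\alpha]$,

$$\Psi'(z^k+\alpha\Delta z^k)\Delta z^k\le\Psi'(z^k)\Delta z^k+2(1-\sigma)\rho\Psi^*\le-2\sigma\rho\Psi(z^k),$$

where the last step uses (3.10). Integration shows that (3.8) holds for all $\alpha\in[0,\bar\alpha]$. Thus $\lambda_k\ge\delta\bar\alpha$, and

$$\Psi(z^{k+1})\le(1-2\sigma\rho\delta\bar\alpha)\Psi(z^k)\quad\text{for all } k.$$

This contradicts $\Psi^*>0$. Hence $\|H(z^k)\|\to0$. The other assertions follow from $0<\mu_k\le\|H(z^k)\|$ and the continuity of $H$. □

The next theorem contains [3, Theorem 4.4]. Once Lemmas 2.1 and 2.2 are available, the proof is the usual local Newton argument [13, 14]. Strict complementarity is not assumed.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $z^*=(0,x^*,s^*)$ be an accumulation point of $\{z^k\}$. Suppose that $F'$ is Lipschitz continuous near $T^{-1}x^*$ and that every $V\in\partial H(z^*)$ is nonsingular. Then $z^k\to z^*$, and*

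$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad \mu_{k+1}=O(\mu_k^2).$$

*Proof.* By Theorem 4.1, $H(z^*)=0$. All estimates below concern points $z$ near $z^*$ with $\mu>0$, and their constants do not depend on $k$.

By Lemma 2.1(ii) and the chain rule, $H'(z)$ is bounded. Its limits as $z\to z^*$ belong to $\partial H(z^*)$ and are thus nonsingular. By compactness, $H'(z)^{-1}$ is bounded as well.

We claim that

$$H(z)=H'(z)(z-z^*)+O(\|z-z^*\|^2). \tag{4.1}$$

All terms of $H$ other than $W(y_i(z))$ have Lipschitz derivatives near $z^*$, so their remainders are of this order. With $y=y_i(z)$ and $y^*=y_i(z^*)$, the remainder of $W(y_i(z))$ equals

$$\big[W(y)-W(y^*)-W'(y)(y-y^*)\big]+W'(y)\big[y-y^*-y_i'(z)(z-z^*)\big].$$

Since $y_i(\cdot)$ is polynomial, Lemmas 2.2 and 2.1(ii) show that both summands are $O(\|z-z^*\|^2)$. This proves (4.1). Together with the bounds on $H'(z)$ and its inverse, it gives a constant $\kappa$ with

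$$\kappa^{-1}\|z-z^*\|\le\|H(z)\|\le\kappa\|z-z^*\|. \tag{4.2}$$

Let $z^k$ be near $z^*$. By (4.2), $\|\beta_k\bar z+\mathbf r^k\|\le\Psi(z^k)=O(\|z^k-z^*\|^2)$. Hence (3.7) and (4.1) give

$$z^k+\Delta z^k-z^*=H'(z^k)^{-1}\big[H'(z^k)(z^k-z^*)-H(z^k)+\beta_k\bar z+\mathbf r^k\big]=O(\|z^k-z^*\|^2). \tag{4.3}$$

The point $z^k+\Delta z^k$ has positive first coordinate by (3.9), so (4.2) applies to it too. Therefore

$$\Psi(z^k+\Delta z^k)=O(\Psi(z^k)^2). \tag{4.4}$$

Since $1-2\sigma\rho>0$, (4.3) and (4.4) provide a ball about $z^*$ such that, whenever $z^k$ lies in it, $\lambda_k=1$ and $\|z^{k+1}-z^*\|\le\frac12\|z^k-z^*\|$. Some iterate lies in this ball, and hence all later ones do. Thus $z^k\to z^*$, at the rate (4.3).

Finally, (3.9) gives $\mu_{k+1}=\gamma\mu_0\Psi(z^k)$ for all large $k$. By (4.4), $\mu_{k+1}=O(\Psi(z^{k-1})^2)=O(\mu_k^2)$. □

## 5 Conclusions

The global convergence theorem of Chi, Tao, Zhu and Duan follows from two properties of the square root of a sum of squares: it preserves the norm, and its derivative has norm at most one on $D$. Combined with (3.3), the first gives compact level sets when $\mu$ is bounded away from zero, and the second gives nonsingular Jacobians when $\mu>0$. Both conclusions hold for every continuously differentiable $F$ with the Cartesian $P_0$-property, and a standard line search argument then shows that the residual tends to zero. At an accumulation point satisfying the Lipschitz and nonsingularity assumptions of Theorem 4.2, formula (2.4) supplies the one further estimate needed for the quadratic rate.

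## References

[1] J.-S. Chen and P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, *Math. Program.* 104 (2005) 293–327.

[2] X. Chi and S. Liu, A one-step smoothing Newton method for second-order cone programming, *J. Comput. Appl. Math.* 223 (2009) 114–123.

[3] X. Chi, J. Tao, Z. Zhu and F. Duan, A regularized inexact smoothing Newton method for circular cone complementarity problem, *Pac. J. Optim.* 13 (2017) 197–217.

[4] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.* 37 (1999) 1150–1161.

[6] M. Fukushima, Z.-Q. Luo and P. Tseng, Smoothing functions for second-order-cone complementarity problems, *SIAM J. Optim.* 12 (2001) 436–460.

[7] S. Hayashi, Global convergence of sequential injective algorithm for weakly univalent vector equation: application to regularized smoothing Newton algorithm, preprint, Optimization Online, 2015.

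[8] Z.-H. Huang and T. Ni, Smoothing algorithms for complementarity problems over symmetric cones, *Comput. Optim. Appl.* 45 (2010) 557–579.

[9] L. Kong, L. Tunçel and N. Xiu, Fischer-Burmeister complementarity function on Euclidean Jordan algebras, Research Report CORR 2007-17, University of Waterloo, 2007.

[10] K. Liu and J. Hu, Fischer-Burmeister-based multiplier dynamics in inequality-constrained optimization, arXiv:2611.02991, 2026.

[11] S. Pan and J.-S. Chen, A damped Gauss-Newton method for the second-order cone complementarity problem, *Appl. Math. Optim.* 59 (2009) 293–318.

[12] S. Pan and J.-S. Chen, A regularization method for the second-order cone complementarity problem with the Cartesian $P_0$-property, *Nonlinear Anal.* 70 (2009) 1475–1491.

[13] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.* 87 (2000) 1–35.

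[14] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993) 353–367.

[15] S.H. Schmieta and F. Alizadeh, Extension of primal-dual interior point algorithms to symmetric cones, *Math. Program.* 96 (2003) 409–438.

[16] D. Sun and J. Sun, Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions, *Math. Program.* 103 (2005) 575–581.

[17] J. Tang, G. He, L. Dong, L. Fang and J. Zhou, A smoothing Newton method for the second-order cone complementarity problem, *Appl. Math.* 58 (2013) 223–247.

[18] J. Zhou and J.-S. Chen, Properties of circular cone and spectral factorization associated with circular cone, *J. Nonlinear Convex Anal.* 14 (2013).
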